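# Consistent Answers of Conjunctive Queries on Graphs with Two Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afrati, Kolaitis, and Vasilakopoulos proved that, over one binary relation with one key, the consistent answers of every constant-free Boolean conjunctive query are computable in polynomial time. We determine how much of this theorem survives when each of the two attributes is a key. For subset repairs, we classify all unions of constant-free Boolean conjunctive queries, up to equivalence under the keys. Path queries with at least two arcs, which are first-order rewritable under one key, become coNP-complete. Only the query "there is an arc" remains first-order rewritable; no other query has a rewriting even in finite-variable infinitary logic. Finding a repair that falsifies the self-loop query is equivalent to bipartite matching, and for every remaining query this problem is at least as hard as perfect matching in arbitrary graphs. Nevertheless, all queries other than the path queries are solvable in polynomial time, with an exponent independent of the query. The algorithm comes with a Tutte-type characterization of the directed graphs in which every repair contains a cycle with length in a given finite set.

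## 1. Introduction

A database that violates its integrity constraints can still be queried by asking what holds in all of its *repairs*, as proposed by Arenas, Bertossi, and Chomicki [2]. For key constraints, the repairs are the maximal subinstances that satisfy the keys. Each Boolean query $q$ thus gives a decision problem $\mathrm{CERTAINTY}(q)$, which asks whether $q$ holds in all repairs of a given instance. This problem belongs to coNP, and its exact complexity depends on both the query and the keys.

Most of what is known concerns one key per relation. Koutris and Wijsen [13] classified the self-join-free conjunctive queries in that setting. With self-joins, classifications have been obtained for path queries [11], rooted tree queries [12], and two-atom queries [17]. An earlier result, due to Afrati, Kolaitis, and Vasilakopoulos [1], restricts the schema instead of the shape of the query. Over a single binary relation whose first attribute is a key, they showed that $\mathrm{CERTAINTY}(q)$ is in PTIME for every constant-free Boolean conjunctive query $q$. It is first-order (FO) rewritable precisely when $q$ is equivalent under the key to a path query or to the self-loop query.

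Much less is known when a relation has several keys. Chomicki and Marcinkowski [4] gave a coNP-complete query with a constant over a ternary relation with two keys. Koutris and Wijsen [14] showed that FO-rewritability under multiple keys is decidable for self-join-free queries. We know of no earlier classification that allows both self-joins and multiple keys.

In this paper, we keep the schema of [1] and declare the second attribute to be a key as well, so that the relation is meant to be one-to-one. We classify all constant-free Boolean conjunctive queries, and also their unions. The basic cases are as follows.

| Query | One key [1] | Two keys |
|---|---|---|
| one arc | FO-rewritable | FO-rewritable |
| path with $k\ge2$ arcs | FO-rewritable | coNP-complete |
| self-loop | FO-rewritable | in PTIME; complement equivalent to bipartite matching |
| cycle of length $n\ge2$ | in PTIME, by reachability tests | in PTIME; complement at least as hard as general perfect matching |

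Thus, unless P = NP, the tractability theorem of [1] does not extend to two keys, and it fails on queries that were among the easiest under one key. We also prove, with no complexity assumption, that under two keys the last three rows have no rewriting in fixed-point logic. Our main technical result is that the path queries are the only source of intractability: for every finite set $S$, one can decide in polynomial time whether some repair avoids all cycles with length in $S$.

The question originates with the authors of [1]. Their arXiv source file contains a remark, without proof and excluded from the typeset paper, that under two keys paths are coNP-complete and disjoint unions of cycles are FO-rewritable. We prove the first statement for paths with at least two arcs, and we show that the second fails for every disjoint union of cycles. Bipartite matching has appeared before as a lower bound for consistent query answering [7, 14].

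Two special cases of our algorithmic problem are known in graph theory. For $S=\{1\}$, it is essentially the problem of packing directed paths with one or two arcs, which Brewster, Hell, Pantel, Rizzi, and Yeo [3] reduced to bipartite matching. For $S=\{1,2\}$, on symmetric graphs with a loop at every node, it asks for a partition of an undirected graph into paths with at least three nodes. Kaneko [9] characterized the graphs having such a partition by means of obstructions called suns; see [10, 8] for further proofs and algorithms. Our theorem covers all directed graphs and all finite $S$, and we borrow the name for our obstructions. The proof uses the shrinking idea of Edmonds [6]. As in Cornuéjols, Hartvigsen, and Pulleyblank [5], it examines the factor-critical components of an auxiliary graph one at a time.

## 2. Preliminaries

The schema has one binary relation symbol $R$, and each attribute of $R$ is a key. We regard an instance as a finite directed graph $G$, possibly with loops, having an *arc* $a\to b$ for each fact $R(a,b)$. We write $G[U]$ for the subgraph induced by a set $U$ of nodes. An arc *crosses* $U$ if exactly one of its ends is in $U$, and a set of arcs crosses $U$ if one of its members does.

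Every node $a$ has two *ports*, the out-port $a^+$ and the in-port $a^-$. The arc $a\to b$ *uses* $a^+$ and $b^-$. A set of arcs is *consistent* if it uses no port twice; this is the same as satisfying both keys. A *repair* of $G$ is a maximal consistent set of arcs of $G$. These notions are invariant under reversing all arcs, which is what we mean when we appeal to symmetry.

Paths and cycles in $G$ are directed and do not repeat nodes. Length is the number of arcs. A single node is a path of length $0$, and a loop is a cycle of length $1$.

A *conjunctive query* is here an existentially closed, nonempty conjunction of atoms $R(x,y)$, with no constants. A *UCQ* is a finite nonempty disjunction of conjunctive queries. Two queries are *equivalent under the keys* if they agree on all consistent instances, in which case they have the same problem $\mathrm{CERTAINTY}$. The query is always fixed, and the input is $G$. We call $\mathrm{CERTAINTY}(q)$ *FO-rewritable* if a first-order sentence over $R$ defines its set of yes-instances.

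We will also use undirected multigraphs, for which we reserve the words *vertex* and *edge*. A multigraph is *factor-critical* if deleting any one vertex leaves a multigraph with a perfect matching. It is then connected and has odd order. We need the following classical results; see [16].

- **Edmonds' theorem.** A maximum matching can be found in polynomial time.
- **The Gallai–Edmonds theorem.** Let $D$ be the set of vertices of a multigraph $H$ that are missed by some maximum matching, and let $X$ be the set of their neighbors outside $D$. Every component of $H[D]$ is factor-critical. Every maximum matching matches all but one of the vertices of each such component within that component. If there are $t$ components, then a maximum matching misses exactly $t-|X|$ vertices.
- **The Mendelsohn–Dulmage theorem.** Suppose that, in a bipartite graph, one matching covers a set $A$ on the first side and another covers a set $B$ on the second side. Then some matching covers $A\cup B$.

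The problem *Perfect Matching* asks whether an undirected graph has a perfect matching. The problem *Bipartite Matching* asks whether a bipartite graph has a matching that covers its first side.

## 3. Conjunctive-Query Equivalence under Two Key Constraints

We begin with a normal form, obtained by adapting the argument of [1] to two keys and to unions.

**Definition 1.**

- For $k\ge1$, the query $k$-Path is $\exists x_0\cdots x_k\,(R(x_0,x_1)\wedge\dots\wedge R(x_{k-1},x_k))$.
- For $n\ge1$, the query $n$-Cycle is $\exists x_1\cdots x_n\,(R(x_1,x_2)\wedge\dots\wedge R(x_n,x_1))$. In particular, $1$-Cycle is $\exists x\,R(x,x)$.
- For a finite nonempty set $S$ of positive integers, the query $S$-Cycle asserts that there is a cycle whose length is in $S$.
- A *proper cycle query* is a conjunction of queries $S_1$-Cycle, …, $S_r$-Cycle, $r\ge1$, where the sets $S_i$ are closed under divisors, are pairwise incomparable under inclusion, and each contain a number greater than $1$.

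**Theorem 1.** *Every UCQ is equivalent under the keys to a query of exactly one of the following kinds: $1$-Path; $k$-Path with $k\ge2$; $1$-Cycle; a proper cycle query. Such a query can be computed from the UCQ.*

*Proof.* Consider one disjunct. While it contains atoms $R(x,y),R(x,y')$ or atoms $R(y,x),R(y',x)$ with $y\ne y'$, identify $y$ and $y'$. This preserves equivalence under the keys. In the end, the atoms form a graph with all in-degrees and out-degrees at most $1$, that is, a disjoint union of paths and cycles.

Now $n$-Cycle implies $k$-Path for all $n$ and $k$, and $(k+1)$-Path implies $k$-Path. Hence each disjunct is equivalent to one query $k$-Path or to a conjunction of queries $n$-Cycle. If some disjunct is of the first kind, the whole UCQ is equivalent to $k$-Path for the least $k$ that occurs.

Otherwise, write the UCQ as a conjunction of disjunctions of queries $n$-Cycle. A consistent instance satisfies $n$-Cycle exactly when it has a cycle whose length divides $n$. So each disjunction is equivalent under the keys to $S$-Cycle for a set $S$ closed under divisors. Keep only the inclusion-minimal sets $S$. If $\{1\}$ is one of them, it is the only one, and we obtain $1$-Cycle. If not, we obtain a proper cycle query.

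The four kinds are disjoint. Only the first two hold on some path, and only the first holds on a path of length $1$. A proper cycle query, unlike $1$-Cycle, holds on some loop-free disjoint union of cycles. ∎

## 4. First-Order Rewritability

Let $\Gamma$ be a bipartite graph with sides $A$ and $B$. Let $G_\Gamma$ be the instance obtained by directing every edge from $A$ to $B$ and adding a loop at every node of $A$.

**Lemma 1.** *Let $q$ be a UCQ that is not equivalent under the keys to $1$-Path. Some repair of $G_\Gamma$ falsifies $q$ if and only if $\Gamma$ has a matching that covers $A$.*

*Proof.* The only arc entering a node $a\in A$ is its loop. By maximality, every repair therefore contains an arc leaving $a$. It follows that the loop-free repairs are exactly the matchings that cover $A$. Such a repair has no cycle and no path of length $2$, so it falsifies $q$ by Theorem 1. A repair with a loop satisfies every UCQ. ∎

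Recall that the finite-variable infinitary logic $L^\omega_{\infty\omega}$ contains first-order logic, least fixed-point logic, and stratified Datalog with inequalities [15]. No built-in order is assumed.

**Theorem 2.** *For a UCQ $q$, the following statements are equivalent.*

- *$\mathrm{CERTAINTY}(q)$ is FO-rewritable.*
- *$\mathrm{CERTAINTY}(q)$ is definable in $L^\omega_{\infty\omega}$.*
- *$q$ is equivalent under the keys to $1$-Path.*

*Proof.* Every repair of an instance with an arc has an arc, so $1$-Path is its own rewriting. The first statement implies the second.

Suppose that $q$ is not equivalent to $1$-Path. Let $\Gamma$ and $\Gamma'$ be complete bipartite graphs, both with $|B|=m$, and with $|A|=m$ and $|A|=m+1$, respectively. By Lemma 1, all repairs of $G_{\Gamma'}$ satisfy $q$, while some repair of $G_\Gamma$ does not. The Duplicator wins the infinite $m$-pebble game on these instances by preserving sides and equalities. Hence they satisfy the same infinitary sentences with $m$ variables. Since $m$ is arbitrary, the second statement fails. ∎

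## 5. Complexity Lower Bounds

We consider in turn the three remaining kinds of queries in Theorem 1.

**Theorem 3.** *For every $k\ge2$, the problem $\mathrm{CERTAINTY}(k\text{-Path})$ is coNP-complete, even on acyclic instances with in-degree at most $2$ and out-degree at most $3$.*

*Proof.* A falsifying repair can be guessed and checked in polynomial time.

For hardness, we use satisfiability of CNF formulas with one to three literals per clause, in which every variable has two positive occurrences and one negative occurrence. This problem is NP-complete by the standard reduction from 3SAT [18]: give every occurrence its own variable, link the copies of a variable by a cycle of implications, and negate the variables that then have two negative occurrences.

For each variable, create nodes $t_0,\dots,t_4,w_1,\dots,w_4$ and the arcs
$$t_{j-1}\to w_j,\qquad t_j\to w_j\qquad(1\le j\le4).$$
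The nodes $t_0$ and $t_4$ represent the positive occurrences, and $t_2$ represents the negative one. For each clause, create a new path of length $k-2$, and add an arc from its last node to each node representing an occurrence in the clause. The resulting instance is acyclic and obeys the degree bounds.

Every repair contains all clause paths. Since the occurrence nodes have in-degree $1$, it also contains exactly one arc leaving the last node of each clause path. We say that this arc *selects* an occurrence. The repair falsifies $k$-Path if and only if none of its arcs leaves a selected node.

Suppose that a repair had no arc leaving $t_0$ and no arc leaving $t_2$. By maximality, it would have arcs entering both $w_1$ and $w_2$. Both would come from $t_1$, which is impossible. The same argument applies to $t_2$ and $t_4$. Thus a falsifying repair never selects opposite occurrences of a variable, and the selected literals extend to a satisfying assignment.

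Conversely, given a satisfying assignment, take all clause paths and select one true literal in each clause. Then take the following arcs:

- for a true variable, $t_1\to w_1$, $t_2\to w_2$, and $t_3\to w_4$;
- for a false variable, $t_0\to w_1$, $t_1\to w_2$, $t_3\to w_3$, and $t_4\to w_4$.

No further arc can be added, and no chosen arc leaves a selected node. So this is a falsifying repair. ∎

The reduction to Bipartite Matching in the next proposition is essentially that of [3]. We include its short proof.

**Proposition 1.** *The complement of $\mathrm{CERTAINTY}(1\text{-Cycle})$ and Bipartite Matching are equivalent under logspace many-one reductions.*

*Proof.* Lemma 1 gives one reduction. For the other, let $L$ be the set of nodes of $G$ that have a loop. A loop-free repair exists if and only if some consistent set of non-loop arcs touches every node of $L$.

Form a bipartite graph between $L$ and the ports of $G$. Join $v\in L$ to $w^-$ for every non-loop arc $v\to w$, and to $w^+$ for every non-loop arc $w\to v$. A consistent set of non-loop arcs touching all of $L$ yields a matching that covers $L$: assign to $v$ the port at the other end of an arc touching $v$.

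Conversely, a matching that covers $L$ splits $L$ into the set $L_1$ of nodes matched to in-ports and the set $L_2$ of nodes matched to out-ports. It gives one consistent set of non-loop arcs using all out-ports of $L_1$, and another using all in-ports of $L_2$. Consistent sets are matchings between out-ports and in-ports. By the Mendelsohn–Dulmage theorem, a single such set uses all these ports. ∎

**Theorem 4.** *If $q$ is a proper cycle query, then Perfect Matching reduces in logarithmic space to the complement of $\mathrm{CERTAINTY}(q)$.*

*Proof.* Let $S_1,\dots,S_r$ be the sets defining $q$, and fix $n\in S_1$ with $n\ge2$. Let $\Gamma$ be a simple undirected graph whose vertices are linearly ordered.

For each vertex $v$, create a *gadget*. It consists of a path with $n-1$ nodes from $a_v$ to $b_v$, a further node $r_v$, and the arcs
$$r_v\to r_v,\qquad r_v\to a_v,\qquad b_v\to r_v.$$
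If $n=2$, then $a_v=b_v$. For each edge $\{v,w\}$ with $v<w$, add the *external* arc $b_v\to a_w$.

Let $N$ be a repair with no cycle of length in $S_1$. Like every repair, $N$ contains the path from $a_v$ to $b_v$. Since $N$ omits the loop at $r_v$, it contains one of $r_v\to a_v$ and $b_v\to r_v$. Since $n\in S_1$, it does not contain both. The omitted arc has an unused port at $r_v$, so its other port is used by an external arc. Hence exactly one external arc of $N$ touches each gadget, and these arcs form a perfect matching of $\Gamma$.

Conversely, given a perfect matching, take the path
$$r_v,\ a_v,\dots,b_v,\ a_w,\dots,b_w,\ r_w$$
for each of its edges $\{v,w\}$ with $v<w$. These paths use every port of every node other than the nodes $r_v$, and one port of each $r_v$. They therefore form a repair, and it has no cycle.

Finally, for each $j\ge2$, add a disjoint cycle with length in $S_j\setminus S_1$. These cycles belong to every repair. A repair of the enlarged instance thus falsifies $q$ exactly when its restriction to the original instance falsifies $S_1$-Cycle. ∎

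## 6. Polynomial-Time Computability

In this section, we show that Theorem 3 accounts for all intractable queries. Fix a finite nonempty set $S$ of positive integers, and let $n=\max S$. A repair is *falsifying* if it has no cycle with length in $S$. *Efficiently* means in time $f(n)\,|G|^c$, where $f$ is computable and $c$ is an absolute constant.

The algorithm maintains a partition of the nodes into paths. It improves the partition until it obtains either a falsifying repair or an obstruction. Lemmas 2 and 3 concern the partitions, and Lemma 4 concerns the obstructions. Lemmas 5–7 show that an improvement or an obstruction can always be found.

A path is *closed* if $G$ has an arc from its last node to its first node. A closed path can be *rotated* so as to begin, or to end, at any one of its nodes.

**Definition 2.** A nonempty set $U$ of nodes is *bad* if $G[U]$ has a Hamiltonian path and has no falsifying repair. A path is *bad* if its node set is bad.

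**Lemma 2.**

1. *Every bad path is closed and has at most $n$ nodes.*
2. *If $G[U]$ has no falsifying repair, then every falsifying repair of $G$ crosses $U$.*

*Proof.* Let $P$ be a path with node set $U$. The only arc of $G[U]$ that can be consistently added to $P$ goes from its last node to its first. If this arc is absent, $P$ is a falsifying repair of $G[U]$. If it is present and $|U|\notin S$, the resulting cycle is a falsifying repair. This proves the first part.

If a repair $N$ of $G$ does not cross $U$, then every arc of $N$ using a port of a node of $U$ lies in $G[U]$. So $N$ restricts to a repair of $G[U]$. This proves the second part. ∎

In particular, badness can be tested efficiently by exhaustive search, and every bad set has a Hamiltonian cycle.

A *cover* of $G$ is a partition of its nodes into paths. Its *cost* is the pair
$$(\text{number of paths},\ \text{number of bad paths}),$$
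and costs are compared lexicographically. Let $P$ and $Q$ be different paths of a cover. An arc from $a\in P$ to $b\in Q$ is a *joining arc* if both of the following hold:

- $a$ is the last node of $P$, or $P$ is closed;
- $b$ is the first node of $Q$, or $Q$ is closed.

After suitable rotations, such an arc joins $P$ and $Q$ into one path, which gives a cheaper cover.

**Lemma 3.** *If $G$ has a cover with no joining arc and no bad path, then $G$ has a falsifying repair.*

*Proof.* For each path that is not closed, take its arcs. For each closed path, take a falsifying repair of the subgraph induced by its nodes. The union $N$ is consistent and has no cycle with length in $S$. No arc within the node set of one path can be added to $N$.

An arc between different paths is not a joining arc. So it leaves a non-last node of a path that is not closed, or it enters a non-first node of such a path. In either case, $N$ already uses one of its ports. Hence $N$ is a repair. ∎

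We now describe the obstructions. Let $K$ be a family of pairwise disjoint bad sets, which we call *cells*, and let $V(K)$ be their union. We regard $K$ as a multigraph whose vertices are the cells and whose edges are the arcs of $G$ between different cells.

**Definition 3.** The family $K$ is a *sun* if it is factor-critical and every cell $W$ satisfies the following two conditions.

- **(S1)** For every component $Z$ of $K-W$, the arcs between $W$ and $Z$ use at most one in-port and at most one out-port in $W$. If they use both $u^-$ and $x^+$, we call $(u,x)$ a *passage* of $W$, belonging to $Z$. Its nodes are $u$ and $x$, which may coincide, and its ports are $u^-$ and $x^+$.
- **(S2)** $W$ has no local solution. A *local solution* consists of a set $\Pi$ of passages of $W$ and a consistent set $N_W$ of arcs of $G[W]$ using no port of a passage in $\Pi$, such that every bad subset of $W$ is crossed by $N_W$ or contains a node of a passage in $\Pi$.

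A *barrier* consists of suns $K_1,\dots,K_t$ with pairwise disjoint node sets, and a set $X$ of fewer than $t$ ports of nodes outside these suns, such that every arc crossing some $V(K_i)$ uses a port in $X$.

For example, a single bad set is a sun. For $S=S_1$, the gadgets in the proof of Theorem 4 form a sun whenever $\Gamma$ is factor-critical.

**Lemma 4.** *If $K$ is a sun, then $G[V(K)]$ has no falsifying repair. If $G$ has a barrier, then $G$ has no falsifying repair.*

*Proof.* The first statement is immediate if $K$ has one cell. Otherwise, suppose that $N$ is a falsifying repair of $G[V(K)]$. Consider the blocks of $K$, that is, its maximal connected subgraphs without a cut vertex.

For every cell $W$, all components of $K-W$ have even order, because $K-W$ has a perfect matching. The cells outside a block $B$ are partitioned by those components of the graphs $K-W$, $W\in B$, that do not meet $B$. Since $|K|$ is odd, $|B|$ is odd.

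Within a block $B$, the number of cells incident with an odd number of edges of $N$ is even. It is therefore at most $|B|-1$. Since
$$\sum_B(|B|-1)=|K|-1,$$
some cell $W$ is incident with an even number of edges of $N$ in every block.

The edges between $W$ and a component $Z$ of $K-W$ are exactly the edges at $W$ in one block. By (S1), for every $Z$, either $N$ has no arc between $W$ and $Z$, or it has two, using the two ports of a passage. Let $\Pi$ be the set of passages so used, and let $N_W$ be the restriction of $N$ to $G[W]$. By Lemma 2, $N$ crosses every bad subset of $W$. The crossing arc is in $N_W$ or uses a port of a passage in $\Pi$ at a node of that subset. So $(\Pi,N_W)$ is a local solution, contrary to (S2).

Given a barrier, Lemma 2 now shows that a falsifying repair of $G$ crosses each $V(K_i)$. The crossing arcs have one end outside all the suns, so we obtain $t$ distinct arcs, each using a port in $X$. This is impossible, since $|X|<t$. ∎

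The next lemma turns a failure of (S1) or (S2) into an improvement.

**Lemma 5.** *Let $K$ be a factor-critical family of $2m+1$ cells in which no two adjacent cells have a bad union. We can efficiently either establish that $K$ is a sun, or find a cover of $G[V(K)]$ of cost less than $(m+1,1)$.*

*Proof.* We seek a cover with at most $m$ paths, or with $m+1$ paths none of which is bad. Each edge of $K$ joins its two cells into a path that is not bad. So a matching of $K$ with $j$ edges gives $j$ such paths.

A *fork* at a cell $W$ is a pair of edges joining $W$ to distinct cells $T$ and $T'$ such that $K-\{W,T,T'\}$ has a perfect matching. This matching has $m-1$ edges. We list all forks, and for each we examine all covers of the at most $3n$ nodes of $T\cup W\cup T'$. If one of them consists of a single path, or of two paths that are not bad, we are done. So we may assume:

> $(*)$ For every fork, $T\cup W\cup T'$ has no cover by one path, and each of its covers by two paths includes a bad, and hence closed, path.

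Fix a Hamiltonian cycle in every cell, and consider a cell $W$. Write $[u,x]$ for the path from $u$ to $x$ along the cycle of $W$, and $[u,x)$ for this path without $x$. Given an arc from a cell $T$ to the first node of a path $Q$, write $TQ$ for the path that traverses all of $T$ along its cycle, follows that arc, and continues along $Q$. Define $QT'$ symmetrically.

A fork at $W$ has *type* $(u,x)$ if one of its arcs enters $W$ at $u$ and the other leaves $W$ at $x$. For such a fork, $T$ denotes the cell from which the first arc comes, and $T'$ the cell to which the second goes.

*Claim 1. If both arcs of a fork enter $W$, or both leave $W$, then they use the same port in $W$.*

By symmetry, suppose that they enter from $T$ at $u$ and from $T'$ at $y\ne u$. Consider the paths $T[u,y)$ and $T'[y,u)$. The last node of each has an arc to a node of the other. By $(*)$, one of them is closed. They can therefore be joined into one path, contrary to $(*)$.

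*Claim 2. For a fork of type $(u,x)$, the path $T[u,x]T'$ is not closed, and $W\setminus[u,x]$ is bad.*

By $(*)$, the set $W\setminus[u,x]$ is nonempty. It forms a path along the cycle of $W$, whose last node has an arc to $u$. If $T[u,x]T'$ were closed, this would be a joining arc, contrary to $(*)$. So it is not closed, and by $(*)$ the other path is bad.

*Claim 3. Two types of forks at $W$ that agree in one coordinate are equal.*

By symmetry, suppose that $(u,y)$ and $(u,x)$ are distinct types, with $y$ on $[u,x)$. By Claim 2, the set $W\setminus[u,y]$ is bad. It contains $x$ but not $u$, so it has a Hamiltonian path $L$ that ends at $x$ and does not begin at $u$.

Take a fork of type $(u,x)$. By $(*)$, one of $T[u,y]$ and $LT'$ is closed. In the first case, there is an arc from $y$ to $T$, which forms a fork with the arc from $x$ to $T'$. In the second case, there is an arc from $T'$ to the first node of $L$, which forms a fork with the arc from $T$ to $u$. Either fork contradicts Claim 1.

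*Claim 4. Any two edges between $W$ and a component $Z$ of $K-W$ are linked by a sequence of such edges in which consecutive edges form a fork.*

All components of $K-W$ have even order, so the two edges of a fork lead to the same component. Consider the equivalence relation that forks generate on the edges at $W$. Suppose that one class $A$ contains some, but not all, of the edges to $Z$. Split $W$ into two vertices, one incident with the edges of $A$ and the other with the remaining edges at $W$.

The resulting multigraph $K'$ is connected and has $2m+2$ vertices. It has no perfect matching, since one would give a fork with exactly one edge in $A$. As $K$ is factor-critical, every vertex of $K'$ is missed by a matching with $m$ edges, and such a matching is maximum. By the Gallai–Edmonds theorem, $K'$ is factor-critical. This contradicts its even order, and proves the claim.

By Claim 3, the ports in $W$ are partitioned into the pairs $\{u^-,x^+\}$ given by types, and singletons. By Claim 1, the two arcs of any fork use ports in the same part. By Claim 4, so do all arcs between $W$ and a component $Z$. Hence (S1) holds.

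Claim 4 also shows that, if a passage belongs to $Z$, then it is the type of a fork whose edges lead to $Z$. For each passage $\pi=(u_\pi,x_\pi)$, fix one such component $Z_\pi$ and one such fork, with cells $T_\pi,T'_\pi$. By (S1), distinct passages have distinct components $Z_\pi$. Moreover, $Z_\pi-\{T_\pi,T'_\pi\}$ has a perfect matching, and

> $(**)$ every arc from $Z_\pi$ to $W$ enters $u_\pi$, and every arc from $W$ to $Z_\pi$ leaves $x_\pi$.

We now search every cell exhaustively for a local solution. If there is none, $K$ is a sun. Suppose that $W$ has a local solution $(\Pi,N_W)$.

We maintain a set $I\subseteq\Pi$ and a partition of $W$ into paths: one path $Q_\pi$ from $u_\pi$ to $x_\pi$ for each $\pi\in I$, and one further path $L$, which may be empty. Initially, $I=\emptyset$ and $L$ is a Hamiltonian path of $W$. These data give a cover of $G[V(K)]$ consisting of:

- the $|I|$ paths $T_\pi Q_\pi T'_\pi$;
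- $m-|I|$ paths, none of them bad, from a perfect matching of the cells other than $W$ and the $T_\pi,T'_\pi$ with $\pi\in I$;
- the path $L$, if it is nonempty.

The path $T_\pi Q_\pi T'_\pi$ has the same first and last nodes as $T_\pi[u_\pi,x_\pi]T'_\pi$, so it is not closed by Claim 2. Hence we are done if $L$ is empty or not bad. Otherwise $L$ is closed, and by the definition of a local solution one of the following cases applies.

*Case 1: an arc of $N_W$ crosses $L$.* By symmetry, let it go from $L$ to a node $y$ of $Q_\pi$. Then $y\ne u_\pi$, because $N_W$ does not use $u_\pi^-$. Write $Q_\pi=Q'Q''$, where $Q''$ begins at $y$. Rotate $L$ to end at the tail of the arc, and replace $L$ and $T_\pi Q_\pi T'_\pi$ by
$$T_\pi Q'\qquad\text{and}\qquad LQ''T'_\pi .$$
By $(**)$, neither path is closed, since $x_\pi\notin Q'$ and $u_\pi\notin L$. We have $m+1$ paths, none of them bad.

*Case 2: $L$ contains both $u_\rho$ and $x_\rho$ for some $\rho\in\Pi$.* Then $\rho\notin I$. Rotate $L$ to begin at $u_\rho$. Let $Q_\rho$ be its initial segment ending at $x_\rho$, and let the remainder be the new $L$. Add $\rho$ to $I$ and repeat. This case occurs at most $|\Pi|$ times.

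*Case 3: $L$ contains one of $u_\rho,x_\rho$ but not the other, for some $\rho\in\Pi$.* Again $\rho\notin I$. By symmetry, let $u_\rho\in L$ and $x_\rho\in Q_\pi$. By Claim 3, $x_\rho\ne x_\pi$. Write $Q_\pi=Q'Q''$, where $Q'$ ends at $x_\rho$, and rotate $L$ to begin at $u_\rho$. Replace the matching of $Z_\rho$ by a perfect matching of $Z_\rho-\{T_\rho,T'_\rho\}$, which has one edge fewer. Replace $L$ and $T_\pi Q_\pi T'_\pi$ by
$$T_\rho L,\qquad T_\pi Q'T'_\rho,\qquad Q''T'_\pi .$$
By $(**)$, the first and third paths are not closed, since $x_\rho\notin L$ and $u_\pi\notin Q''$. The second is not closed because there is no arc between $Z_\rho$ and $Z_\pi$. Again we have $m+1$ paths, none of them bad. ∎

It remains to find suitable cells. Bad sets may overlap, so we construct the cells gradually, starting from one bad path of a cover.

For a family $\mathcal C$ of pairwise disjoint cells, define a multigraph $H(\mathcal C)$ as follows. Its vertices are the cells and the ports of the nodes that lie in no cell. Every arc $a\to b$ that does not have both ends in one cell is an edge. One end of this edge is the cell containing $a$, or $a^+$ if there is none. The other end is the cell containing $b$, or $b^-$ if there is none.

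A *state* is a triple $(\mathcal P,\mathcal C,T)$ such that:

- $\mathcal P$ is a cover of $G$;
- the cell $T\in\mathcal C$, called the *root*, is the node set of a path of $\mathcal P$;
- every other cell is the node set of a proper initial or proper final segment of a path of $\mathcal P$.

The arcs of $\mathcal P$ that are edges of $H=H(\mathcal C)$ form a matching $F$, which covers all cells except $T$. Let $Y$ consist of $T$ and the vertices covered by $F$.

**Lemma 6.** *Let $(\mathcal P,\mathcal C,T)$ be a state, and let $e$ be an edge of $H$ joining $T$ to a vertex $z$. We can efficiently find either a cover cheaper than $\mathcal P$, or an edge $g\in F$ joining $z$ to a vertex $\alpha$ and a cover $\mathcal P'$ of the same cost as $\mathcal P$, such that:*

1. *the arcs of $\mathcal P'$ that are edges of $H$ form the matching $F-g+e$;*
2. *every cell is the node set of an initial or final segment, possibly the whole, of a path of $\mathcal P'$;*
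3. *the path of $\mathcal P'$ containing the cell $\alpha$, or the node of the port $\alpha$, is bad;*
4. *if $z$ is a cell, then $T\cup z$ is not bad.*

*Proof.* If $F$ does not cover $z$, then $z$ is the in-port of the first node of a path or the out-port of the last node of a path. The path on $T$ is closed, so $e$ is a joining arc and gives a cheaper cover.

Otherwise, let $g\in F$ join $z$ to $\alpha$. Deleting $g$ cuts a path of $\mathcal P$ into a part $P_z$ on the side of $z$ and a part $P_\alpha$ on the side of $\alpha$. If $z$ is a port, it is now an unused port at an end of $P_z$. If $z$ is a cell, then $P_z$ has node set $z$ and can be rotated. In both cases, $e$ joins a rotation of the path on $T$ with $P_z$, or with a rotation of $P_z$, into a path $Q$.

Let $\mathcal P'$ be the resulting cover. It has as many paths as $\mathcal P$. Statement 1 holds because rotations took place only inside cells. Statement 2 holds because no cell was cut, and $P_z$ was either a whole cell or was extended at an end node lying in no cell.

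If $Q$ is closed, then $g$ is a joining arc between $Q$ and $P_\alpha$, and we obtain a cheaper cover. Otherwise $Q$ is not bad, which gives statement 4. We have then removed the bad path on $T$, and only $P_\alpha$ can be a new bad path. So either $\mathcal P'$ is cheaper than $\mathcal P$, or it has the same cost and $P_\alpha$ is bad. ∎

We call this operation a *move* along $e$. If it does not give a cheaper cover and $\alpha$ is a cell, then $(\mathcal P',\mathcal C,\alpha)$ is a state with the same $H$ and the same $Y$.

**Lemma 7.** *Given a cover of $G$ with a bad path, we can efficiently find a cheaper cover or a barrier.*

*Proof.* We stop as soon as a move gives a cheaper cover. So we describe the procedure under the assumption that no move does.

In a given state, call a vertex $v$ of $H$ *reachable* if there is an $F$-alternating path of even length, possibly $0$, from the root to $v$. Taking symmetric differences of matchings shows that $v$ is reachable if and only if $v\in Y$ and $H[Y]-v$ has a perfect matching. Reachable vertices, and alternating paths to them, can thus be found in polynomial time.

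We maintain a state in which every cell is reachable. Initially, the only cell is the node set of a bad path.

*Step 1: enlarging the cells.* Suppose that some port is reachable. Take an even alternating path from the root to a port, and truncate it at the first port $\alpha$ at even distance from the root. Make the moves along this path, two edges at a time. Each move but the last gives a state. The last gives a cover $\mathcal P'$, whose matching $F'$ is a perfect matching of $H[Y]-\alpha$, and a bad path whose node set $B$ contains the node of $\alpha$.

Every cell is a segment of a path of $\mathcal P'$, so it is contained in $B$ or disjoint from $B$. Let $\mathcal C'$ consist of $B$ and the cells disjoint from $B$. These latter cells are covered by $F'$, so they are proper segments. Hence $(\mathcal P',\mathcal C',B)$ is a state.

We check that every cell $U\ne B$ of this state is reachable. Since $U$ was reachable before, $H[Y]-U$ has a perfect matching. So $H$ has an even $F'$-alternating path from $\alpha$ to $U$. Consider the last vertex of this path that is a cell contained in $B$ or a port of a node of $B$. The next edge crosses $B$, and so it is not in $F'$. The part of the path beginning with this edge is therefore an even alternating path from $B$ to $U$ in $H(\mathcal C')$.

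The union of the cells has gained the node of $\alpha$. After at most as many repetitions as $G$ has nodes, we reach a state in which the reachable vertices are exactly the cells. From now on, $\mathcal C$, $H$, and $Y$ stay fixed, and any cell can be made the root by a sequence of moves.

*Step 2: testing the edges at the cells.* For every cell $U$ and every edge $e$ at $U$, take a copy of the state, make $U$ the root, and move along $e$. Since no cheaper cover results, Lemma 6 shows that all neighbors of cells lie in $Y$, and that no two adjacent cells have a bad union.

*Step 3: examining the components.* A maximum matching of $H[Y]$ misses exactly one vertex, and the vertices that can be missed are exactly the cells. Let $K_1,\dots,K_t$ be the components of the subgraph induced by the cells, and let $X$ be the set of ports adjacent to cells. By Step 2, $X\subseteq Y$. The Gallai–Edmonds theorem, applied to $H[Y]$, shows that every $K_i$ is factor-critical and that $t=|X|+1$.

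Apply Lemma 5 to each $K_i$. If all of them are suns, then together with $X$ they form a barrier.

Otherwise, for some component $K$ with $2m+1$ cells, we obtain a cover of $G[V(K)]$ of cost less than $(m+1,1)$. Make a cell of $K$ the root. The matching of this state is a maximum matching of $H[Y]$ that misses the root. By the Gallai–Edmonds theorem, it matches the other $2m$ cells of $K$ with each other. Hence $V(K)$ is the union of exactly $m+1$ paths of the current cover, and the path on the root is bad. Replacing these paths by the cover from Lemma 5 gives a cheaper cover of $G$. ∎

The lemmas now yield the counterpart, for two keys, of the characterization by sink components in [1].

**Theorem 5.** *Let $S$ be a finite nonempty set of positive integers, and let both attributes of $R$ be keys.*

- *Every repair of an instance $G$ contains a cycle with length in $S$ if and only if $G$ has a barrier with respect to $S$.*
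- *$\mathrm{CERTAINTY}(S\text{-Cycle})$ can be decided in time $f(\max S)\,|G|^c$, where $f$ is computable and $c$ is an absolute constant.*

*Proof.* Start with the cover by single nodes, and repeat the following step.

1. If the cover has a joining arc, use it to obtain a cheaper cover.
2. If it has no joining arc and no bad path, stop. By Lemma 3, there is a falsifying repair.
3. Otherwise, apply Lemma 7. Continue with the cheaper cover, or stop if a barrier is found.

If $G$ has $N$ nodes, there are at most $(N+1)^2$ possible costs. So the procedure stops within the stated time, having shown that a falsifying repair or a barrier exists. By Lemma 4, these two outcomes exclude each other. Both statements follow. ∎

A conjunction holds in every repair exactly when each of its conjuncts does. So Theorem 5 applies to $1$-Cycle and to all proper cycle queries. Together with Theorems 1–4 and Proposition 1, this gives the full classification.

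**Theorem 6.** *Consider one binary relation, each attribute of which is a key, with subset repairs. Let $q$ be a union of constant-free Boolean conjunctive queries. Up to equivalence under the keys, exactly one of the following cases holds, and it is decidable which one.*

- *$q$ is $1$-Path, and $\mathrm{CERTAINTY}(q)$ is FO-rewritable.*
- *$q$ is $1$-Cycle, $\mathrm{CERTAINTY}(q)$ is in PTIME, and its complement is logspace-equivalent to Bipartite Matching.*
- *$q$ is a proper cycle query, $\mathrm{CERTAINTY}(q)$ is in PTIME, and Perfect Matching reduces to its complement in logarithmic space.*
- *$q$ is $k$-Path for some $k\ge2$, and $\mathrm{CERTAINTY}(q)$ is coNP-complete.*

*In the first three cases, the exponent of the running time is independent of $q$. In the last three cases, $\mathrm{CERTAINTY}(q)$ is not definable in $L^\omega_{\infty\omega}$.*

## References

[1] F. N. Afrati, P. G. Kolaitis, A. Vasilakopoulos, Consistent answers of conjunctive queries on graphs, arXiv:1503.00650, 2015.

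[2] M. Arenas, L. Bertossi, J. Chomicki, Consistent query answers in inconsistent databases, in: PODS, 1999.

[3] R. C. Brewster, P. Hell, S. H. Pantel, R. Rizzi, A. Yeo, Packing paths in digraphs, J. Graph Theory 44 (2003).

[4] J. Chomicki, J. Marcinkowski, On the computational complexity of consistent query answers, arXiv:cs/0204010, 2002.

[5] G. Cornuéjols, D. Hartvigsen, W. Pulleyblank, Packing subgraphs in a graph, Oper. Res. Lett. 1 (1982).

[6] J. Edmonds, Paths, trees, and flowers, Canad. J. Math. 17 (1965).

[7] D. Figueira, A. Padmanabha, L. Segoufin, C. Sirangelo, A simple algorithm for consistent query answering under primary keys, in: ICDT, 2023. Full version: arXiv:2301.08482.

[8] D. Hartvigsen, P. Hell, J. Szabó, The $k$-piece packing problem, J. Graph Theory 52 (2006).

[9] A. Kaneko, A necessary and sufficient condition for the existence of a path factor every component of which is a path of length at least two, J. Combin. Theory Ser. B 88 (2003).

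[10] M. Kano, G. Y. Katona, Z. Király, Packing paths of length at least two, Discrete Math. 283 (2004).

[11] P. Koutris, X. Ouyang, J. Wijsen, Consistent query answering for primary keys on path queries, in: PODS, 2021. arXiv:2309.15270.

[12] P. Koutris, X. Ouyang, J. Wijsen, Consistent query answering for primary keys on rooted tree queries, in: PODS, 2024. arXiv:2310.19642.

[13] P. Koutris, J. Wijsen, Consistent query answering for self-join-free conjunctive queries under primary key constraints, ACM Trans. Database Syst. 42 (2017).

[14] P. Koutris, J. Wijsen, First-order rewritability in consistent query answering with respect to multiple keys, in: PODS, 2020.

[15] L. Libkin, Elements of Finite Model Theory, Springer, 2004.

[16] L. Lovász, M. D. Plummer, Matching Theory, North-Holland, 1986.

[17] A. Padmanabha, L. Segoufin, C. Sirangelo, A dichotomy in the complexity of consistent query answering for two atom queries with self-join, in: PODS, 2024. arXiv:2309.12059.

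[18] C. A. Tovey, A simplified NP-complete satisfiability problem, Discrete Appl. Math. 8 (1984).
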